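\documentclass[oneside,leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{method}{Method}

\begin{document}

\title{Path-following under strong subregularity around the reference point, without semismoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized method that follows the solution set of a Lipschitz equation $H(t,x)=0$, $x\in\R^n$, from $t=0$ to $t=T$, through turning points and with residual below $\eps$. It terminates almost surely if the set of $\eps$-solutions is bounded and $H(0,\cdot)$ has a Lipschitz inverse on the $\eps$-ball. Suppose further that $H$ is a smooth function of Lipschitz mappings acting on disjoint blocks of at most $r$ variables, and that $H(t,\cdot)$ is strongly metrically subregular with a common constant at all $\eps$-solutions. Then, for fixed $r$, the expected number of iterations is polynomial in $n$ and in the constants of the problem, and linear in $1/\eps$ and in the mean length of the solution set. Semismoothness, metric regularity and uniform neighborhoods are not needed. For homotopies starting at the identity and satisfying a boundary condition, a small random linear perturbation replaces the subregularity assumption. We apply the results to parametric generalized equations.
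\end{abstract}

\section{Introduction}

Path-following for the generalized equation
\begin{equation}\label{GE}
p(t)\in f(t,x)+F(x),\qquad t\in[0,T],
\end{equation}
is well understood under strong regularity \cite{DKRV,CPR}. In their work on the semismooth$^*$ Newton method \cite{GO21}, Gfrerer and Outrata introduced a weaker property, strong metric subregularity around the reference point \cite{GO22}. Roubal \cite{R25} showed that its constant is uniform on compact sets and proposed this uniformity as a basis for robust path-following. The methods analysed under this property also rely on semismoothness$^*$, see \cite{RV,R26}. Newton's method needs an assumption of that kind, since it can cycle for a strongly regular Lipschitz function of one variable \cite{Kummer}. There is a second difficulty: under the weaker property the solution set can turn back in $t$, so there may be no trajectory $x(t)$ to track.

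We show that the uniform constant is enough for path-following, once the Newton step is replaced by a suitable random step. Let $H$ be a $C^2$ function, with bounded first and second derivatives, of arbitrary Lipschitz mappings acting on disjoint blocks of at most $r$ variables. Assume that the set of $\eps$-solutions is bounded, that $H(0,\cdot)$ has a $\kappa$-Lipschitz inverse on the $\eps$-ball, and that $H(t,\cdot)$ is strongly subregular with the constant $\kappa$ at every $\eps$-solution. For $\eps$ below an explicit threshold, our method builds a path of $\eps$-solutions from $t=0$ to $t=T$ in at most
$$
220\,n\,(\kappa L)^r\Big(2+\frac{4nL\ell}{\eps}\Big)
$$
iterations in expectation. Here $L$ is the Lipschitz bound of Definition \ref{type}, and $\ell$ is the length of the solution set of $H=q$, averaged over $\|q\|<\eps$. No modulus of semismoothness, number of smooth pieces or size of a neighborhood enters the bound. The block structure is present in \eqref{GE} when $f$ is smooth and $F$ is a product of arbitrary maximal monotone mappings in low dimension. Examples are games with many players and discretized problems with pointwise control constraints.

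Turning points are classically handled by homotopy methods. The probability-one theory \cite{CMY} and the smoothed complexity bounds of \cite{Attias} concern smooth mappings. For Lipschitz mappings, the level sets can branch for a set of values of positive measure \cite{ABC}. Nonsmooth problems are therefore usually smoothed \cite{BW} or interpolated \cite{ES,AG}, and separability can be exploited in the interpolation \cite{Todd}. The work is then governed by the solution set of the approximation, which can be exponentially larger than the original one (Remark \ref{interp}). We discretize the flow carried by the solution sets instead, and this does not inflate their length in that way. To our knowledge, no bound of the above kind was known.

Several ingredients are borrowed. The method is a probabilistic form of the door-in, door-out principle of complementary pivoting \cite{ES,AG}. Turning a flow into a random path is standard on networks \cite{LP}, and related Markov chains appear in the analysis of upwind schemes \cite{DL} and in nonreversible sampling \cite{Bierkens}. The new step is Proposition \ref{conserve}, an exact conservation law for moves that change one block at a time. Up to a small error, such a move changes the Jacobian by a matrix of rank at most $r$. This is why the exponent is $r$ rather than $n$.

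The results are finite-dimensional, assume exact arithmetic, and control the residual. The length $\ell$ may itself be exponential in $n$. Without block structure the method still terminates, but the iteration bound is exponential in $n$. Section 2 collects the tools. Section 3 presents the method, its complexity, a version without subregularity, and the application to \eqref{GE}.

\section{Preliminaries}

All spaces are Euclidean and $\B(x,\delta)$ is the open ball. We write $\vol$ for Lebesgue measure, $\mathcal H^1$ for length (one-dimensional Hausdorff measure), and $a^\pm:=\max\{\pm a,0\}$. The singular values of $V\in\R^{n\times(n+1)}$ are $\sigma_1\ge\dots\ge\sigma_n$. Empty products equal one.

\begin{definition}
A mapping $G:\R^n\rightrightarrows\R^n$ is \emph{strongly metrically subregular at} $(\bar x,\bar y)\in\gph G$ with the constant $\kappa$ if
$$
\|x-\bar x\|\le\kappa\dist(\bar y,G(x))\quad\text{for each $x$ near $\bar x$}.
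$$
It is \emph{strongly metrically subregular around} $(\bar x,\bar y)$ if this holds, with one constant, at each point of $\gph G$ near $(\bar x,\bar y)$.
\end{definition}

We need the following stability result, see \cite{CDK} and \cite[Theorem 2.1]{R25}.

\begin{theorem}\label{calm}
Let $G$ be strongly metrically subregular at $(\bar x,\bar y)$ with the constant $\kappa$, and let $g$ be $\mu$-Lipschitz with $\kappa\mu<1$. Then $g+G$ is strongly metrically subregular at $(\bar x,\bar y+g(\bar x))$ with the constant $\kappa/(1-\kappa\mu)$.
\end{theorem}

The next example shows what a method has to cope with.

\begin{example}
Let $h(x):=x$ for $x\le2$, $h(x):=4-x$ for $2\le x\le3$, and $h(x):=x-2$ for $x\ge3$. Then $h$ is strongly metrically subregular around every point with the constant $1$. The solution set of $h(x)=t$, $t\in[0,3]$, turns back at $t=2$ and forward again at $t=1$, so there is no continuous trajectory on $[0,3]$.

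For $t\in(1,2)$, both $t$ and $4-t$ are solutions. Hence the neighborhoods in the definition must shrink as $t\uparrow2$. The uniformity of neighborhoods stated in \cite[Theorems 3.2(iv) and 3.3]{R25} therefore needs further assumptions. We use only the uniformity of the constant.
\end{example}

\begin{definition}\label{type}
A mapping $H:[0,T]\times\R^n\to\R^n$ is of \emph{type} $(r,L,\Lambda)$ if the coordinates of $z=(t,x)$ are split into disjoint blocks $z_1,\dots,z_m$ of dimensions $r_i\le r$, and
$$
H(z)=\Psi(R(z)),\qquad R(z)=(R_1(z_1),\dots,R_m(z_m)).
$$
Here each $R_i$ is $1$-Lipschitz with values in some Euclidean space, and $\Psi$ is $C^2$ with $\|\Psi'\|\le L$ and $\|\Psi''\|\le\Lambda$.
\end{definition}

Such a mapping is $L$-Lipschitz. Conversely, every $L$-Lipschitz mapping is of type $(n+1,L,0)$. We extend $R$ and $H$ to all $t\in\R$ by replacing $t$ with its nearest point $\tau(t)$ in $[0,T]$. This preserves the structure.

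For $V\in\R^{(k-1)\times k}$ define the \emph{cofactor vector} $c(V)\in\R^k$ by
$$
\langle c(V),v\rangle=\det\begin{pmatrix}v^\top\\ V\end{pmatrix}\quad\text{for each }v\in\R^k,
$$
so that $c=1$ when $k=1$. Then $Vc(V)=0$, and $\|c(V)\|$ is the product of the singular values of $V$. For $k=n+1$ we also have
\begin{equation}\label{dc}
\|c'(V)E\|\le n\,\sigma_1\cdots\sigma_{n-1}\|E\|.
\end{equation}
To see this, multiply $V$ and $E$ on the left by an orthogonal matrix so that the rows of $V$ have lengths $\sigma_j$. Then use multilinearity in the rows and Hadamard's inequality.

Piola's identity says that $\dv c(g')=0$ for each $C^2$ mapping $g:\R^k\to\R^{k-1}$. By mollification and dominated convergence,
\begin{equation}\label{piola}
\int\langle c(g'),\nabla\varphi\rangle=0
\end{equation}
whenever $g$ is Lipschitz and $\varphi$ is Lipschitz with compact support. Finally, the coarea formula \cite[3.2.11]{Federer} states that, for measurable $U$,
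\begin{equation}\label{coarea}
\int_U\|c(H'(z))\|\,dz=\int_{\R^n}\mathcal H^1\big(U\cap H^{-1}(q)\big)\,dq.
\end{equation}

\section{Path-following with a uniform constant}

Let $H$ be of type $(r,L,\Lambda)$, let $\eps>0$, and put $B:=\B(0,\eps)\subset\R^n$. A \emph{tube} is a bounded union $U$ of connected components of $\{z\in[0,T]\times\R^n:\|H(z)\|<\eps\}$. Its initial section and its \emph{mean length} are
\begin{equation}\label{ell}
U_0:=\{x:(0,x)\in U\},\qquad
\ell:=\frac1{\vol B}\int_B\mathcal H^1\big(U\cap H^{-1}(q)\big)\,dq.
\end{equation}
By \eqref{coarea}, $\ell$ is finite.

We will assume that $H(0,\cdot)$ is a bi-Lipschitz mapping of $U_0$ onto $B$. Its Jacobian determinant then has a constant sign almost everywhere in $U_0$. We take this sign to be positive, changing the sign of one component of $H$ if necessary.

First, we describe the method. Put $\eta:=\eps/(4n)$ and fix a step size $\delta\in(0,\eta/L]$. Fix a $C^1$ function $\rho:\R^n\to[0,1]$ with
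$$
\rho(y)=1\ \text{ if }\|y\|\le\eps-2\eta,\qquad
\rho(y)=0\ \text{ if }\|y\|\ge\eps-\eta,\qquad
\|\nabla\rho\|\le2/\eta.
$$
Let $\chi(t):=\min\{1,(1+t/\delta)^+\}$ and $\omega(z):=\chi(t)\rho(H(z))$. Let $\D$ be the set of those $z$ for which each $R_i$ is differentiable at $z_i$ and $t\notin\{-\delta,0\}$. It is a product, over the blocks, of sets of full measure. On $\D$ we have $\|\nabla\omega\|\le3/\delta$.

For $z\in\D$ put $b(z):=c(H'(z))$ and $\beta(z):=\omega(z)b(z)$. Thus $b$ is the usual oriented tangent of continuation methods, without normalization. A subscript $i$ denotes the part of a vector, or of a gradient, in the $i$th block. Linearizing $R$ at $z$ gives the $C^2$ mapping $H^z(\zeta):=\Psi\big(R(z)+R'(z)(\zeta-z)\big)$. Define
$$
d_i(z):=\dv_{\zeta_i}\big[c\big((H^z)'(\zeta)\big)\big]_i\Big|_{\zeta=z},
\qquad
D_i:=\langle\nabla_i\omega,b_i\rangle+\omega d_i .
$$
No second derivative of $R$ occurs here, and $d_i=0$ if $\Lambda=0$.

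Let $z$ and $z'=z+w$ belong to $\D$, where $w$ lies in the $i$th block and $0<\|w\|<\delta$. The \emph{flow} from $z$ to $z'$ is
\begin{equation}\label{A}
A(z,z'):=\Big\langle\frac{w}{\|w\|},\,\beta_i(z)+\beta_i(z')\Big\rangle
+(\delta-\|w\|)\big(D_i(z)-D_i(z')\big).
\end{equation}
Note that $A(z',z)=-A(z,z')$. To normalize the flow, let $\sigma_j(z)$ be the singular values of $H'(z)$. Put $s_j:=L$ for $j\le r$ and $s_j:=\sigma_{j-r}(z)+\Lambda\delta$ for $r<j\le n$, and let
$$
M(z):=8\,s_1\cdots s_n+2rn\Lambda\delta\,s_1\cdots s_{n-1}.
$$
Proposition \ref{envelope} shows that $|A(z,z')|\le M(z)$. Finally, put $N:=\sum_i(r_i+1)$, so that $N\le4n$.

\begin{method}
Draw $q$ with density proportional to $\rho$, and let $x^0\in U_0$ solve $H(0,x^0)=q$. Draw $t^0$ uniformly from $(-\delta,0)$. Given $z=z^k=(t^k,x^k)$ with $t^k<T$, one iteration consists of two steps.
\begin{enumerate}
\item Choose the block $i$ with probability $(r_i+1)/N$. Draw $w$ uniformly from the ball of radius $\delta$ in this block, and put $z':=z+w$.
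\item With probability $A(z,z')^+/M(z)$, where $0/0:=0$, \emph{move} to $z^{k+1}:=z'$. Otherwise put $z^{k+1}:=z$.
\end{enumerate}
Stop at the first index $K$ with $t^K\ge T$. The output is the polygonal path through $z^0,\dots,z^K$, with $t$ replaced by $\tau(t)$.
\end{method}

Almost surely, all the points involved lie in $\D$. An iteration evaluates one $R_i$ with its Jacobian, and $\Psi$ with its first two derivatives, at a single point. The rest is linear algebra. We write $\E_z$ for the expectation over the proposal $z'$ in step 1.

The first statement says that the flow is exactly conserved outside the initial layer $-\delta<t<0$.

\begin{proposition}\label{conserve}
For each $z\in\D$ we have
$$
\E_z A(z,z')=\frac{\delta}{N}\,\mu(z),\qquad\text{where}\quad
\mu(z):=\chi'(t)\,\rho(H(z))\det H_x(z).
$$
\end{proposition}

\begin{proof}
Fix a block $i$ and keep the other blocks of $z$ fixed. For $v$ in the $i$th block, $\langle b_i,v\rangle$ is a determinant whose first row vanishes outside this block. Laplace's expansion along the columns of the block and the Cauchy--Binet formula give
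$$
b_i=\sum_J (a_J\circ R)\;c(R_{i,J}').
$$
Here $J$ runs over the sets of $r_i-1$ components of $R_i$, and $R_{i,J}$ is the mapping formed by these components. The function $a_J(y)$ is a polynomial in the entries of $\Psi'(y)$, with coefficients depending only on the fixed matrices $R_j'(z_j)$, $j\ne i$. So $a_J$ is $C^1$, bounded and Lipschitz.

The same expansion applies to $H^z$, for which the vectors $c(R_{i,J}')$ are constant. Hence, at points of $\D$,
$$
d_i=\sum_J\big\langle\nabla_i(a_J\circ R),\,c(R_{i,J}')\big\rangle.
$$
Let $\varphi$ be a compactly supported Lipschitz function of the $i$th block. Apply \eqref{piola} to $g:=R_{i,J}$ with the test function $\varphi\,\omega\,(a_J\circ R)$, and sum over $J$. This gives
$$
\int\langle\beta_i,\nabla\varphi\rangle\,dz_i=-\int\varphi D_i\,dz_i.
$$
Choosing $\varphi(z_i+w):=(\delta-\|w\|)^+$, we obtain
$$
\int_{\|w\|<\delta}\Big\langle\frac w{\|w\|},\beta_i(z+w)\Big\rangle dw
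=\int_{\|w\|<\delta}(\delta-\|w\|)D_i(z+w)\,dw.
$$
Thus the two terms of \eqref{A} evaluated at $z'$ cancel on average. The term with $\beta_i(z)$ is odd in $w$. The mean of $\delta-\|w\|$ over the ball is $\delta/(r_i+1)$. Therefore
$$
\E_zA(z,z')=\sum_i\frac{r_i+1}{N}\cdot\frac{\delta}{r_i+1}D_i(z)=\frac\delta N\sum_iD_i(z).
$$
Piola's identity for $H^z$ gives $\sum_id_i(z)=0$. Moreover, $H'b=0$ and the $t$-coordinate of $b$ is $\det H_x$. Hence $\sum_iD_i=\langle\nabla\omega,b\rangle=\mu$.
\end{proof}

Next, we estimate the flow. For $k=0,\dots,n$ put $\pi_k(z):=\sigma_1(z)\cdots\sigma_{n-k}(z)$, so that $\pi_0=\|b\|$. Let $\alpha:=4\pi_0+rn\Lambda\delta\,\pi_1$.

\begin{proposition}\label{envelope}
For $z,z'$ as in \eqref{A} we have
$$
|A(z,z')|\le\alpha(z)+\alpha(z')\le M(z).
$$
Moreover, there are $\gamma_0,\dots,\gamma_n\ge0$, depending only on $n,r,L,\Lambda,\delta$, such that $M\le\sum_k\gamma_k\pi_k$ on $\D$ and
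\begin{equation}\label{gamma}
\sum_k\gamma_k\kappa^k\le10e\,(\kappa L)^r
\quad\text{whenever}\quad\kappa L\ge1\ \text{ and }\ rn\kappa\Lambda\delta\le1.
\end{equation}
\end{proposition}

\begin{proof}
Each partial derivative of $(H^z)'$ has norm at most $\Lambda$, so \eqref{dc} gives $|d_i|\le rn\Lambda\pi_1$. Since $\|\nabla\omega\|\le3/\delta$, we get $\|\beta_i\|+\delta|D_i|\le\alpha$. This proves the first inequality.

For the second one, write
$$
H'(z')=\Psi'(R(z'))R'(z)+\Psi'(R(z'))\big(R'(z')-R'(z)\big).
$$
The first summand is within $\Lambda\delta$ of $H'(z)$, and the second has rank at most $r$. Also $\|H'(z')\|\le L$. Weyl's inequalities give $\sigma_j(z')\le s_j$ for each $j$. Clearly $\sigma_j(z)\le s_j$ as well. Hence both $\alpha(z)$ and $\alpha(z')$ are at most $M(z)/2$.

Finally, let $j\in\{n-1,n\}$ and $h:=(j-r)^+$. As the singular values are nonincreasing,
$$
s_1\cdots s_j=L^{j-h}\prod_{l=1}^h(\sigma_l+\Lambda\delta)
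\le L^{j-h}\sum_{l=0}^h\binom hl(\Lambda\delta)^l\,\pi_{n-h+l}.
$$
Inserting these two bounds into $M$ defines the numbers $\gamma_k$. If each $\pi_k$ is replaced by $\kappa^k$, the right-hand side becomes
$$
(\kappa L)^{j-h}\kappa^{n-j}(1+\kappa\Lambda\delta)^h\le e\,(\kappa L)^r\kappa^{n-j}.
$$
So $\sum_k\gamma_k\kappa^k\le(8+2rn\kappa\Lambda\delta)\,e\,(\kappa L)^r$, which yields \eqref{gamma}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $H$ be of type $(r,L,\Lambda)$, let $U$ be a tube with mean length $\ell$, and let $\kappa>0$ and $0<\delta\le\eps/(4nL)$. Consider the conditions:
\begin{enumerate}
\item[\rm(i)] $H(0,\cdot)$ maps $U_0$ bijectively onto $B$, and the inverse is $\kappa$-Lipschitz;
\item[\rm(ii)] $\sigma_n(z)\ge1/\kappa$ for almost every $z\in U$, and $rn\kappa\Lambda\delta\le1$.
\end{enumerate}
Then:
\begin{enumerate}
\item[\rm(iii)] under {\rm(i)}, we have $\E K<\infty$, and almost surely the output is a path in $U$ joining $\{t=0\}$ to $\{t=T\}$;
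\item[\rm(iv)] under {\rm(i)} and {\rm(ii)}, we have
$$
\E K\le220\,n\,(\kappa L)^r\,(2+\ell/\delta);
$$
\item[\rm(v)] under {\rm(i)} and either {\rm(ii)} or $\Lambda=0$, the expected number of moves is at most $1+40n(2+\ell/\delta)$.
\end{enumerate}
The first inequality in {\rm(ii)} holds if, for each $(t,x)\in U$, the mapping $H(t,\cdot)$ is strongly metrically subregular at $(x,H(t,x))$ with the constant $\kappa$.
\end{theorem}

\begin{proof}
We begin with the last assertion. At a point of differentiability, strong subregularity gives $\|\xi\|\le\kappa\|H_x\xi\|$ for each $\xi$. Adding the column $H_t$ does not decrease the least singular value.

Assume (i) and put
$$
W:=\{(t,x)\in\D:-2\delta<t<T,\ (\tau(t),x)\in U\}.
$$
On $\D$, both $\beta$ and $D_i$ vanish unless $t>-\delta$ and $\|H\|<\eps-\eta$. So if $A(z,z')\ne0$, one of the points $z,z'$ satisfies these two inequalities. Since $\|z'-z\|<\delta\le\eta/L$, we then have $t>-2\delta$ and $\|H\|<\eps$ on the whole segment $[z,z']$. Recall that $U$ is a union of components. Hence, almost surely, $z^k\in W$ for each $k<K$ and the path stays in $U$.

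Put $I:=\int\rho$. By the change of variables $q=H(0,x)$, the point $z^0$ has the density $\mu/I$ on $W$. Bernoulli's inequality gives
$$
I\ge\Big(1-\frac1{2n}\Big)^n\vol B\ge\frac12\vol B.
$$

Let $g\ge0$ be bounded, measurable and zero outside $W$. For $z\in W$ let $Qg(z)$ be the expected value of $g$ after one iteration from $z$, and put $Qg:=0$ outside $W$. On $W$ we have
$$
M\,Qg=Mg+\E_z\big[A(z,z')^+g(z')\big]-g\,\E_zA(z,z')^+.
$$
The substitution $(z,w)\mapsto(z+w,-w)$ preserves the measure, and $A$ is antisymmetric. Hence
$$
\int_W\E_z\big[A(z,z')^+g(z')\big]\,dz\le\int_Wg(z)\,\E_zA(z,z')^-\,dz.
$$
Together with Proposition \ref{conserve}, this gives
$$
\frac\delta N\int_W\mu g\le\int_WMg-\int_WM\,Qg.
$$
All the integrals are finite, because $W$ and $M$ are bounded. Apply the inequality to $g,Qg,Q^2g,\dots$ and add. The right-hand sides telescope. Since $N/I\le8n/\vol B$, we obtain
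\begin{equation}\label{occupation}
\E\sum_{k<K}g(z^k)\le\frac{8n}{\delta\vol B}\int_WMg.
\end{equation}
The choice $g:=1_W$ proves (iii).

For $t<0$ we have $\pi_0=|\det H_x|$. So (i) and \eqref{coarea} give
\begin{equation}\label{mass}
\int_{W\cap\{t<0\}}\pi_0=2\delta\vol B,\qquad
\int_{W\cap\{t>0\}}\pi_0=\ell\vol B.
\end{equation}
Condition (i) also gives $\kappa L\ge1$, and $\sigma_n\ge1/\kappa$ on $W\cap\{t<0\}$. If (ii) holds, then $\pi_k\le\kappa^k\pi_0$ almost everywhere in $W$. Proposition \ref{envelope} then yields $M\le10e(\kappa L)^r\pi_0$. As $80e<220$, assertion (iv) follows from \eqref{occupation} and \eqref{mass}.

For (v), note that either assumption gives $\alpha\le5\pi_0$ almost everywhere in $W$. Let $g(z)$ be the probability of a move from $z\in W$ to a point of $W$. Using antisymmetry again,
$$
\int_WMg=\frac12\int_W\E_z\big[|A(z,z')|\,1_W(z')\big]\,dz\le\int_W\alpha\le5(2\delta+\ell)\vol B.
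$$
Only the last move ends outside $W$, so \eqref{occupation} proves (v).
\end{proof}

Assertions (iii) and (v) apply to every Lipschitz mapping with a tube satisfying (i), since one can take a single block and $\Lambda=0$. Block structure and subregularity serve to bound the number of rejected proposals. Condition (ii) also allows smooth turning points, at which $H_x$ is singular.

\begin{remark}
The order $\ell/\eps$ cannot be improved for methods that return a polygonal path in the tube. Let $H(t,x):=x-p(t)$, where $p$ is the sawtooth function with slopes $\pm1$ and height $4\eps$. Then $\ell=\sqrt2\,T$. No segment in the tube spans a whole tooth, so at least $\lfloor T/(8\eps)\rfloor$ vertices are needed.
\end{remark}

\begin{remark}\label{interp}
Interpolation can enlarge the solution set exponentially, already for $r=2$. Take a periodic triangulation of the plane. Let $g$ be a bi-Lipschitz homeomorphism with periodic displacement that exchanges two adjacent vertices in each large period cell and fixes the other vertices. The Jacobian determinant of its piecewise linear interpolant has mean one and is negative on some triangle. So a point has, on average, $\lambda>1$ preimages under the interpolant. For the product of $n/2$ copies this number is $\lambda^{n/2}$, although the original equation is uniquely solvable. The example can be rescaled to any prescribed mesh size.
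\end{remark}

If no subregularity constant is available, a small random linear perturbation supplies one on average.

\begin{theorem}\label{smoothed}
Let $H$ be of type $(r,L,\Lambda)$ with $H(0,x)=x$. Let $a>0$ be such that $\|H(t,x)\|\ge2\eps$ whenever $t\in[0,T]$ and $\|x\|=a$. Put
$$
\theta:=\frac{\eps}{2n(T+a)},\qquad \kappa:=\frac{2n}{\theta},\qquad
\delta:=\min\Big\{\frac{\eps}{8nL},\frac1{2rn\kappa\Lambda}\Big\},
$$
where $1/0:=\infty$. Let $E\in\R^{n\times(n+1)}$ have independent $N(0,\theta^2)$ entries, and define
$$
H_E(z):=H(z)+Ez,\qquad U_E:=\{z\in[0,T]\times\B(0,a):\|H_E(z)\|<\eps\}.
$$
Let $\bar\ell$ be the expectation of the number $\ell$ given by \eqref{ell} for $H_E$ and $U_E$.

Draw $E$ conditioned on $\|E\|_F\le\eps/(T+a)$, where $\|\cdot\|_F$ is the Frobenius norm, and apply the method to $H_E$ as a mapping of type $(r,2L,2\Lambda)$. Then, almost surely, the output joins $\{t=0\}$ to $\{t=T\}$ and $\|H\|<2\eps$ along it. Moreover,
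$$
\E K\le440\,n\,(2\kappa L)^r\,(1+\bar\ell/\delta).
$$
\end{theorem}

\begin{proof}
Since $\E\|E\|_F^2\le2n^2\theta^2$, Markov's inequality shows that the conditioning event has probability at least $1/2$. Fix $E$ in this event. From $H(0,x)=x$ we get $a\ge2\eps$ and $L\ge1$. Thus $\|E\|\le1/2$, and $\|Ez\|\le\eps$ for $t\in[0,T]$ and $\|x\|\le a$.

It follows that $\|H_E\|\ge\eps$ where $\|x\|=a$, so $U_E$ is a tube for $H_E$. Also $\|H\|<2\eps$ on $U_E$. Condition (i) of Theorem \ref{main} holds with the constant $2\le\kappa$. The block mappings $(R_i(z_i),z_i)/\sqrt2$ and the outer mapping $(y,\zeta)\mapsto\Psi(\sqrt2y)+\sqrt2E\zeta$ show that $H_E$ is of type $(r,2L,2\Lambda)$. So Theorem \ref{main}(iii) gives the assertion about the output.

Now let $E$ be unconditioned. Fix $z\in\D$ with $0<t<T$, and let $\pi_k$ refer to the matrix $H'(z)+E$. We claim that
\begin{equation}\label{anti}
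\E[\pi_k\mid Ez]\le\kappa^k\,\E[\pi_0\mid Ez].
\end{equation}
For a set $S$ of rows of this matrix, let $v_S$ be the volume of the parallelepiped that they span. By the Cauchy--Binet formula, $\pi_k\le\sum_{|S|=n-k}v_S$, and the sum has at most $n^k$ terms.

Given $Ez$, the rows of $E$ are independent, and their components in $z^\perp$ are Gaussian with variance $\theta^2$ in each direction. If $|S|\le n-1$, there is a unit vector $v\in\R^{n+1}$ orthogonal to $z$ and to the rows in $S$. Adding a row to $S$ multiplies $v_S$ by at least the absolute value of the inner product of this row with $v$. Given $Ez$ and the rows in $S$, this absolute value has mean at least $\theta\sqrt{2/\pi}\ge\theta/2$. Adding the $k$ missing rows one at a time gives $\E[\pi_0\mid Ez]\ge(\theta/2)^k\E[v_S\mid Ez]$, and \eqref{anti} follows.

Whether $z\in U_E$ depends on $E$ only through $Ez$. So \eqref{anti}, \eqref{gamma}, \eqref{coarea} and Fubini's theorem give
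$$
\E\int_{U_E}\sum_k\gamma_k\pi_k\le10e\,(2\kappa L)^r\,\bar\ell\,\vol B,
$$
where the $\gamma_k$ correspond to the type $(r,2L,2\Lambda)$. Conditioning on the event above at most doubles this expectation. On that event, the integral of $M$ over $W\cap\{t<0\}$ is at most $10e(2\kappa L)^r\cdot2\delta\vol B$, as in the previous proof. It remains to apply \eqref{occupation} with $g:=1_W$.
\end{proof}

Finally, we return to \eqref{GE}. Put $G_t:=f(t,\cdot)+F$ and
$$
S_\eps:=\{(t,x,y):t\in[0,T],\ y\in G_t(x),\ \|y-p(t)\|<\eps\}.
$$
Let $\ell_\eps$ be the length of $\{(t,x):t\in[0,T],\ p(t)+q\in G_t(x)\}$, averaged over $q\in\B(0,\eps)$.

\begin{theorem}\label{thmGE}
Let $F=F_1\times\dots\times F_m:\R^n\rightrightarrows\R^n$, where each $F_i$ is maximal monotone on a space of dimension at most $r$. Let $f:\R\times\R^n\to\R^n$ be $C^2$ with $\|f'\|\le L_1$ and $\|f''\|\le L_2$, and let $p:[0,T]\to\R^n$ be $1$-Lipschitz. Assume that:
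\begin{enumerate}
\item[\rm(i)] for some $\eps_0>0$, the set $S_{\eps_0}$ is bounded and $G_0^{-1}$ is single-valued and Lipschitz on $\B(p(0),\eps_0)$;
\item[\rm(ii)] $G_t$ is strongly metrically subregular around $(x,p(t))$ for each solution $(t,x)$ of \eqref{GE}.
\end{enumerate}
Then:
\begin{enumerate}
\item[\rm(iii)] there are $\eps_1\in(0,\eps_0]$ and a Lipschitz constant $\kappa_0$ in {\rm(i)} such that $G_t$ is strongly metrically subregular at $(x,y)$ with the constant $\kappa_0$ for each $(t,x,y)\in S_{\eps_1}$;
\item[\rm(iv)] for any such $\eps_1$ and $\kappa_0$, put $L:=2(1+L_1)$ and $\kappa:=1+(1+L_1)\kappa_0$. If $0<\eps\le\eps_1$ and $r\kappa L_2\eps\le2L$, then the method, applied to \eqref{normal} below with $\delta:=\eps/(4nL)$, almost surely yields a continuous path from $\{t=0\}$ to $\{t=T\}$ along which $\dist(p(t),G_t(x))<\eps$. Moreover,
$$
\E K\le220\,n\,(\kappa L)^r\Big(2+\frac{4nL^2\ell_\eps}{\eps}\Big).
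$$
\end{enumerate}
\end{theorem}

\begin{proof}
For (iii) we follow the perturbation and compactness argument of \cite[Theorem 3.2(iii)]{R25}. Let $(\bar t,\bar x)$ solve \eqref{GE}, and let $\bar\kappa>0$ be a constant from (ii). The mapping $g:=f(t,\cdot)-f(\bar t,\cdot)$ is bounded by $L_1|t-\bar t|$ and is Lipschitz with the constant $L_2|t-\bar t|$. If $y\in G_t(x)$ and $(t,x,y)$ is close to $(\bar t,\bar x,p(\bar t))$, then $(x,y-g(x))$ is a point of $\gph G_{\bar t}$ close to $(\bar x,p(\bar t))$. By Theorem \ref{calm}, $G_t$ is strongly metrically subregular at $(x,y)$ with the constant $2\bar\kappa$.

The triples $(\bar t,\bar x,p(\bar t))$ form a compact set, so finitely many of these neighborhoods cover it. Since $\gph F$ is closed and $S_{\eps_0}$ is bounded, they cover $S_{\eps_1}$ for some $\eps_1\in(0,\eps_0]$. This proves (iii).

For (iv), let $J_i$ be the resolvent of $F_i$ and $J:=J_1\times\dots\times J_m$. Consider the normal map
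\begin{equation}\label{normal}
H(t,u):=f(t,J(u))+u-J(u)-p(t).
\end{equation}
The mappings $t\mapsto(t,p(t))/\sqrt2$ and $u_i\mapsto(J_i(u_i),u_i-J_i(u_i))$ are $1$-Lipschitz, the latter because $J_i$ is firmly nonexpansive. With $\Psi(s,\xi,x,v):=f(\sqrt2s,x)+v-\sqrt2\xi$, we see that $H$ is of type $(r,L,2L_2)$.

By Minty's theorem, $u\mapsto(x,y):=(J(u),H(t,u)+p(t))$ is a bijection of $\R^n$ onto $\gph G_t$, with the inverse $u=x+y-f(t,x)$. So $U:=\{(t,u)\in[0,T]\times\R^n:\|H(t,u)\|<\eps\}$ is bounded. For two points related in this way we have
$$
\|u'-u\|\le(1+L_1)\|x'-x\|+\|y'-y\|.
$$
Hence $\|x'-x\|\le\kappa_0\|y'-y\|$ implies $\|u'-u\|\le\kappa\|H(t,u')-H(t,u)\|$. This gives condition (i) of Theorem \ref{main}. Since $J$ is continuous, it also gives strong subregularity of $H(t,\cdot)$ with the constant $\kappa$ at each point of $U$. The restriction on $\eps$ says that $rn\kappa(2L_2)\delta\le1$.

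The mapping $(t,x)\mapsto(t,x+p(t)+q-f(t,x))$ is Lipschitz with the constant $2+L_1\le L$. It carries the solution set of $p(t)+q\in G_t(x)$ onto that of $H=q$, so $\ell\le L\ell_\eps$. Apply Theorem \ref{main} and map its output by $(t,u)\mapsto(t,J(u))$.
\end{proof}

\begin{remark}
Let $F$ be as above with $\dom F$ bounded, and let $g$ be any $C^2$ mapping, not necessarily monotone. Take $T:=1$, $p:=0$ and $f(t,x):=(1-t)x+tg(x)$, modified away from $[0,1]\times\dom F$ so that its derivatives are bounded. Then \eqref{normal} becomes
$$
H(t,u)=u+t\big(g(J(u))-J(u)\big).
$$
Theorem \ref{smoothed} applies with $a:=2\eps+\sup_{x\in\dom F}\|g(x)-x\|$. It produces $x$ with $\dist(0,g(x)+F(x))<2\eps$, with no regularity assumption on $g+F$.
\end{remark}

\section{Conclusion}

In finite dimensions, a bounded solution set of a Lipschitz homotopy can be followed from a regular start without semismoothness, without metric regularity along the path, and without uniform neighborhoods. When the nonsmoothness acts on disjoint blocks of bounded size, the uniform constant of strong metric subregularity makes the expected cost polynomial in the dimension and linear in the mean length of the solution set. Two questions are left open: whether a deterministic method can attain a similar bound, and whether the conservation law of Proposition \ref{conserve} has an analogue for overlapping blocks.

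\end{document}
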